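# A Short Analysis of Optimistic Planning by Regularized Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Moulin and Neu (2023) for RAVI-UCB, an optimistic form of regularized value iteration for discounted Markov decision processes. The proof views a softmax policy update as a reweighting of the trajectories between two resets. Jensen's inequality and Hoeffding's lemma then control the update in one step, and the regret telescopes. No bound on the distance between consecutive policies or occupancy measures is needed. We recover the general regret bound with smaller constants, and deduce the guarantee for linear mixture MDPs from the ordinary elliptical potential lemma.

## 1. Introduction

Optimistic reinforcement learning algorithms have to plan with an estimated model. In tabular Markov decision processes (MDPs), this can be done by extended value iteration (Jaksch, Ortner, and Auer, 2010). With linear function approximation, the estimated transition operator need not be stochastic, so the usual convergence arguments for infinite-horizon dynamic programming fail. Moulin and Neu (2023) got around this obstacle with RAVI-UCB, which performs one softmax value iteration step after each random reset. Their main theorem bounds its regret by twice the sum of the exploration bonuses, plus a term of order $H^2\sqrt{T\log|\mathcal A|}$. Here $H$ is the effective horizon, $T$ the number of rounds, and $\mathcal A$ the action set.

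The difficulty in that theorem is that the value estimates are averaged under an occupancy measure that changes at every update, which prevents them from telescoping. Moulin and Neu handle this by bounding the relative entropy between consecutive occupancy measures. Moulin, Neu, and Viano (2025) build on their analysis to treat linear MDPs. For related algorithms, Viano, Skoulakis, and Cevher (2024) and Viel, Viano, and Cevher (2025) use a performance difference lemma to split the regret into an online learning term, an optimism term, and a shift term. They too control the last term by showing that the policies change slowly.

We show that the distance estimates can be skipped. A softmax update multiplies the probability of a trajectory by an explicit exponential factor. Applying Jensen's inequality to this change of measure gives exactly the inequality that makes the sum telescope (Lemma 4.2). The resulting proof resembles the textbook analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2), and its only outside ingredients are Jensen's inequality and Hoeffding's lemma.

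Sections 2 and 3 describe the setting and the algorithm. Section 4 proves the main theorem, and Section 5 derives the bound for linear mixture MDPs. Section 6 compares the argument with earlier ones and says which ideas are borrowed.

**Notation.** We write $\langle\mu,f\rangle$ for the expectation of $f$ under a distribution $\mu$, so only the values of $f$ on the support of $\mu$ matter. A function of the state is also regarded as a function of the state-action pair. Operations on functions are pointwise, and $\Pi_H$ denotes truncation to $[0,H]$. For a positive definite matrix $M$, we let $\|v\|_M=\sqrt{v^\top Mv}$.

## 2. Preliminaries

The MDP has a finite state space $\mathcal X$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, a known reward function $r:\mathcal X\times\mathcal A\to[0,1]$, a transition kernel $P$, an initial distribution $\nu_0$, and a discount factor $\gamma\in(0,1)$. Set $H=1/(1-\gamma)$ and $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$. A stationary policy $\pi$, started from $X_0\sim\nu_0$, has the occupancy measure

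$$
\mu^\pi(x,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_\pi[X_i=x,\,A_i=a].
$$

For every $V:\mathcal X\to\mathbb R$, the series $\sum_i\gamma^i\,\mathbb E_\pi[V(X_i)-\gamma V(X_{i+1})]$ telescopes. This gives the flow identity

$$
\langle\mu^\pi,V-\gamma PV\rangle=(1-\gamma)\langle\nu_0,V\rangle, \tag{1}
$$

whose right-hand side does not depend on $\pi$.

An *epoch* is a trajectory $\tau=(X_0,A_0,\dots,X_N,A_N)$ that is stopped after each step, independently, with probability $1-\gamma$. Write $Z=(X_N,A_N)$ for its last pair and $S(f)=\sum_{i=0}^Nf(X_i,A_i)$ for the sum of $f$ along it. Since $\mathbb P[N=i]=(1-\gamma)\gamma^i$ and $\mathbb P[N\ge i]=\gamma^i$, the definition of $\mu^\pi$ can be read in two ways:

$$
\mathbb E_\pi[f(Z)]=\langle\mu^\pi,f\rangle,\qquad \mathbb E_\pi[S(f)]=H\langle\mu^\pi,f\rangle. \tag{2}
$$

Let $\pi^*$ maximize $\langle\mu^\pi,r\rangle$, and write $\mu^*=\mu^{\pi^*}$. The *gap* of a policy $\pi$ is $\langle\mu^*-\mu^\pi,r\rangle\in[0,1]$. The *regret* $\mathfrak R_T$ is the expected sum of the gaps of the policies followed in rounds $1,\dots,T$. In particular, $\mathfrak R_T\le T$.

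## 3. Algorithm

RAVI-UCB (Moulin and Neu, 2023) takes a learning rate $\eta>0$ and an initial policy $\pi_0$, and starts from $Q_1=V_0=0$. At the start of epoch $k=1,2,\dots$, it computes

$$
\begin{aligned}
V_k(x)&=\frac1\eta\log\sum_a\pi_{k-1}(a|x)\,e^{\eta Q_k(x,a)},\\
\pi_k&=\pi_{k-1}\,e^{\eta(Q_k-V_k)},\\
Q_{k+1}&=\Pi_H\big[r+\mathrm{CB}_k+\gamma\widehat P_kV_k\big].
\end{aligned}
$$

The model estimate $\widehat P_k$ and the exploration bonus $\mathrm{CB}_k$ are built from the earlier epochs, and $\widehat P_k$ need not be stochastic. The algorithm then follows $\pi_k$ from a fresh state drawn from $\nu_0$. In each round $t$, it records the pair $(X_t,A_t)$ and its successor $X_t'\sim P(\cdot|X_t,A_t)$. With probability $1-\gamma$ the epoch then ends, and otherwise $X_{t+1}=X_t'$.

All the functions $Q_k$ and $V_k$ take values in $[0,H]$, and we have $V_1=0$ and $\pi_1=\pi_0$. The bonus $\mathrm{CB}_k$ is called *valid* if

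$$
\gamma\,\big|(\widehat P_k-P)V_k\big|\le\mathrm{CB}_k. \tag{3}
$$

For the analysis, we let the algorithm continue past round $T$. Epoch $k$ starts in round $T_k$ and has last pair $Z_k$, and $k(t)$ is the epoch containing round $t$. We set $K=k(T)\le T$, write $T^+$ for the last round of epoch $K$, and abbreviate $\mu_k=\mu^{\pi_k}$.

## 4. Main Result & Analysis

The initial policy enters the bound through

$$
D=\sup_\pi\,\langle\mu^*,\log(\pi/\pi_0)\rangle,
$$

with $D=\infty$ if $\pi_0$ vanishes somewhere on the support of $\mu^*$. If $\pi_0$ is uniform, then $D\le\log|\mathcal A|$ because $\pi\le1$.

**Theorem 4.1.** *Suppose that the bonuses are valid. For every $\eta>0$ and every $\pi_0$,*

$$
\mathfrak R_T\le2\,\mathbb E\Bigg[\sum_{t=1}^{T^+}\mathrm{CB}_{k(t)}(X_t,A_t)\Bigg]+\frac{HD}{\eta}+\frac{\eta H^3(T+H)}8+H^2. \tag{4}
$$

*In particular, let $\pi_0$ be uniform, or any policy with $D\le\log|\mathcal A|$, and let $\eta=\sqrt{2\log|\mathcal A|/(H^2T)}$. Then*

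$$
\mathfrak R_T\le2\,\mathbb E\Bigg[\sum_{t=1}^{T^+}\mathrm{CB}_{k(t)}(X_t,A_t)\Bigg]+\frac34\sqrt{2H^4T\log|\mathcal A|}+H^2. \tag{5}
$$

Theorem 4.1 of Moulin and Neu (2023) is (5) with $1$ in place of $3/4$ and $2H^2$ in place of $H^2$. Their statement allows any $\pi_0$, but their proof takes it to be uniform, and some restriction is necessary. To see this, take one state, two actions with rewards $0$ and $1$, an exact model, and zero bonuses. If $\pi_0$ always plays the worse action, then so does every $\pi_k$, and $\mathfrak R_T=T$. Bound (4) covers general initial policies with the same dependence as their Lemma 4.3, since by Gibbs' inequality $D$ equals their conditional relative entropy $\mathcal H(\pi^*\|\pi_0)$.

We first analyze a single update, then sum over epochs, and finally pass from epochs to rounds. We may assume that $D<\infty$.

### 4.1 Optimistic Planning

The following lemma is the main step.

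**Lemma 4.2.** *Let $\pi$ and $\pi'$ be policies with $\pi'=\pi e^{\eta(Q-V)}$, where $Q:\mathcal X\times\mathcal A\to[0,H]$ and $V:\mathcal X\to\mathbb R$. Then*

$$
\langle\mu^{\pi'},V\rangle\le\langle\mu^\pi,Q\rangle+\frac{\eta H^3}8.
$$

*Proof.* The probability of an epoch depends on the policy only through the product of its action probabilities. Hence $\mathbb P_{\pi'}[\tau]=\mathbb P_\pi[\tau]\,e^{\eta S(Q-V)}$, and

$$
\begin{aligned}
\eta H\langle\mu^{\pi'},V\rangle
&=\mathbb E_{\pi'}\big[\eta HQ(Z)-\eta S(Q-V)\big] &&\text{by (2)}\\
&\le\log\mathbb E_{\pi'}\big[e^{\eta HQ(Z)-\eta S(Q-V)}\big] &&\text{by Jensen's inequality}\\
&=\log\mathbb E_\pi\big[e^{\eta HQ(Z)}\big] &&\text{by the change of measure}\\
&\le\eta H\langle\mu^\pi,Q\rangle+\eta^2H^4/8 &&\text{by Hoeffding's lemma and (2).}
\end{aligned}
$$

In the last line, Hoeffding's lemma (Lemma A.1) is applied to $\eta HQ(Z)\in[0,\eta H^2]$. Divide by $\eta H$. $\square$

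The gaps now telescope along every realization of the algorithm.

**Lemma 4.3.** *Whenever $\mathrm{CB}_1,\dots,\mathrm{CB}_K$ are valid,*

$$
\sum_{k=1}^K\langle\mu^*-\mu_k,r\rangle\le\sum_{k=1}^K\big\langle\mu_k,\min\{2\mathrm{CB}_k,H\}\big\rangle+\frac D\eta+\frac{\eta H^3K}8+H. \tag{6}
$$

*Proof.* The exact update $r+\gamma PV_k$ lies in $[0,H]$, because $1+\gamma H=H$. By (3), the untruncated update exceeds it by an amount in $[0,2\mathrm{CB}_k]$. Truncation can reduce this excess but cannot make it negative, so

$$
0\le\varepsilon_k:=Q_{k+1}-r-\gamma PV_k\le\min\{2\mathrm{CB}_k,H\}. \tag{7}
$$

Consider the potential

$$
\Phi_k=\langle\mu^*-\mu_k,V_k\rangle+\tfrac1\eta\langle\mu^*,\log(\pi_k/\pi_0)\rangle,
$$

which satisfies $\Phi_1=0$ and $\Phi_{K+1}\le H+D/\eta$. We have

$$
\begin{aligned}
\langle\mu^*-\mu_k,\,r+\varepsilon_k\rangle
&=\langle\mu^*-\mu_k,\,Q_{k+1}-V_k\rangle\\
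&=\Phi_{k+1}-\Phi_k+\langle\mu_{k+1},V_{k+1}\rangle-\langle\mu_k,Q_{k+1}\rangle\\
&\le\Phi_{k+1}-\Phi_k+\eta H^3/8.
\end{aligned}
$$

The first line uses (1), the second uses the update $\frac1\eta\log(\pi_{k+1}/\pi_k)=Q_{k+1}-V_{k+1}$, and the third is Lemma 4.2. Sum over $k$, and note that $\langle\mu_k-\mu^*,\varepsilon_k\rangle\le\langle\mu_k,\min\{2\mathrm{CB}_k,H\}\rangle$ by (7). $\square$

### 4.2 The Epoch Schedule

Let $f_k\ge0$ be a state-action function determined before epoch $k$ is played. The event $\{k\le K\}=\{T_k\le T\}$ is also determined by then. Applying (2) to each epoch, conditionally on its past, therefore gives

$$
\mathbb E\sum_{t=1}^{T^+}f_{k(t)}(X_t,A_t)=H\,\mathbb E\sum_{k=1}^K\langle\mu_k,f_k\rangle=H\,\mathbb E\sum_{k=1}^Kf_k(Z_k). \tag{8}
$$

The number of rounds $T,\dots,T^+$ is geometric with mean $H$. Taking $f_k=1$ thus yields $H\,\mathbb E[K]=\mathbb E[T^+]\le T+H$.

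### 4.3 Putting Everything Together

Multiply (6) by $H$ and take expectations. Applying (8) to the nonnegative constants $f_k=\langle\mu^*-\mu_k,r\rangle$ shows that the left-hand side is at least $\mathfrak R_T$. On the right, apply (8) to $f_k=2\mathrm{CB}_k$ and use $H\,\mathbb E[K]\le T+H$. This proves (4).

If $T\le H$, then (5) follows from $\mathfrak R_T\le T$. Otherwise $T+H\le2T$, and the stated learning rate gives

$$
\frac{HD}\eta+\frac{\eta H^3(T+H)}8\le\Big(\frac12+\frac14\Big)\sqrt{2H^4T\log|\mathcal A|}.
$$

This proves (5) and completes the proof of Theorem 4.1. $\square$

## 5. Application to Linear Mixture MDPs

The last pair of each epoch also shortens the proof of the main application in Moulin and Neu (2023), their Theorem 5.6. We keep their assumption and their parameters.

**Assumption 5.1.** There are a known map $\psi:\mathcal X\times\mathcal A\times\mathcal X\to\mathbb R^d$ and an unknown vector $\theta$ with $\|\theta\|_2\le B$ such that $P(x'|x,a)=\theta^\top\psi(x,a,x')$. Moreover, $\|\sum_{x'}\psi(x,a,x')V(x')\|_2\le BH$ for all $(x,a)$ and all $V:\mathcal X\to[0,H]$.

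Write $\varphi_k(x,a)=\sum_{x'}\psi(x,a,x')V_k(x')$ and $v_t=\varphi_{k(t)}(X_t,A_t)$. The algorithm uses ridge regression:

$$
\Lambda_k=I+\sum_{t<T_k}v_tv_t^\top,\qquad
\widehat\theta_k=\Lambda_k^{-1}\sum_{t<T_k}v_tV_{k(t)}(X_t'),
$$

$$
\widehat P_kV_k=\widehat\theta_k^{\top}\varphi_k,\qquad
\mathrm{CB}_k=\beta\|\varphi_k\|_{\Lambda_k^{-1}}.
$$

**Theorem 5.2.** *Let $\ell=\log(1+TB^2H^2/d)$ and $\beta=H\sqrt{d\ell+2\log T}+B$. Under Assumption 5.1, with uniform $\pi_0$ and $\eta$ as in (5),*

$$
\mathfrak R_T\le4\beta\sqrt{dHT\ell}+\frac34\sqrt{2H^4T\log|\mathcal A|}+H^2+H.
$$

*Up to logarithmic factors, this is of order $\sqrt{(d^2H^3+B^2dH+H^4\log|\mathcal A|)\,T}$.*

*Proof.* As before, we may assume that $T>H$. Then $T\ge2$ and $\beta\ge H$.

Validity follows from the usual confidence ellipsoid. The variable $\xi_t=V_{k(t)}(X_t')-\theta^\top v_t$ lies in $[-H,H]$ and has mean zero given the history up to and including $A_t$. Also,

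$$
\widehat\theta_k-\theta=\Lambda_k^{-1}\Big(\sum_{t<T_k}v_t\xi_t-\theta\Big).
$$

For $k\le K$, Lemma A.2 gives $\log\det\Lambda_k\le d\ell$, and $\|\theta\|_{\Lambda_k^{-1}}\le B$ because $\Lambda_k\succeq I$. By Theorem A.3, with probability at least $1-1/T$ we have $\|\widehat\theta_k-\theta\|_{\Lambda_k}\le\beta$ for all $k\le K$. Since $(\widehat P_k-P)V_k=(\widehat\theta_k-\theta)^\top\varphi_k$, the Cauchy–Schwarz inequality then gives (3).

The left-hand side of (6) is at most $T$, and its right-hand side is nonnegative. So (6) holds on every realization once we add $T$ times the indicator of the failure event to the right. Repeating Section 4.3, now with the second equality in (8), gives

$$
\mathfrak R_T\le H\,\mathbb E\sum_{k=1}^K\min\{2\mathrm{CB}_k(Z_k),H\}+\frac34\sqrt{2H^4T\log|\mathcal A|}+H^2+H. \tag{9}
$$

Only one feature vector per epoch appears here, namely $u_k=\varphi_k(Z_k)$. Discarding the others shows that $\Lambda_k\succeq G_k:=I+\sum_{j<k}u_ju_j^\top$. By $\beta\ge H$, the Cauchy–Schwarz inequality, and Lemma A.2,

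$$
\sum_{k=1}^K\min\{2\mathrm{CB}_k(Z_k),H\}\le2\beta\sum_{k=1}^K\min\big\{1,\|u_k\|_{G_k^{-1}}\big\}\le2\beta\sqrt{2d\ell K}.
$$

Finally, $\mathbb E\sqrt K\le\sqrt{2T/H}$, so the first term of (9) is at most $4\beta\sqrt{dHT\ell}$. $\square$

## 6. Discussion

We close by relating the proof to earlier work and noting what it leaves open.

### 6.1 Results and Comparisons

The algorithm and, up to constants, both theorems are due to Moulin and Neu (2023). From their proof we keep the two-sided bound on the Q-update in (7), the use of the flow identity, the first equality in (8), and the insight that regularization lets the learner's value estimates telescope. Lemma 4.2 is also implicit in their work, with constant $1/2$. They reach it through the variational formula for the softmax, Pinsker's inequality, the Fenchel–Young inequality, and a comparison between the relative entropies of policies and of occupancy measures. That comparison in turn uses the chain rule, joint convexity, and data processing. The four lines of Lemma 4.2 replace all of this. Their separate argument that the value estimates are optimistic on average reduces to the bound $\Phi_{K+1}\le H+D/\eta$.

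The simplest alternative we know is the analysis of a related tabular algorithm by Viel, Viano, and Cevher (2025). It applies an extended performance difference lemma twice and invokes a be-the-regularized-leader bound. It then bounds the shift term by $\eta H^3K$, passing from the stability of the policies to the total variation distance between their occupancy measures. Our proof needs neither this decomposition nor either distance estimate, and its corresponding term is $\eta H^3K/8$.

The individual tools are classical. Jensen's inequality followed by a change of measure is the standard proof of the Donsker–Varadhan inequality. Sampling an occupancy measure by geometric stopping is common practice (see Agarwal et al., 2021). Identity (1) expresses invariance under potential-based reward shaping (Ng, Harada, and Russell, 1999). The quantity $V_k+\frac1\eta\log\pi_k$ inside our potential corresponds to the action preferences of Azar, Gómez, and Kappen (2012). The step we have not seen elsewhere is the choice of the random variable $HQ(Z)-S(Q-V)$. Its two occurrences of $Q$ cancel in expectation, while after exponentiation the unbounded sum cancels against the likelihood ratio.

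In Section 5, keeping only the last pairs replaces three auxiliary results of Moulin and Neu: a batched elliptical potential lemma, a count of the epochs with large features, and a bound on the longest epoch. Viel, Viano, and Cevher (2025) use last pairs in the same way for tabular counts. Uehara, Zhang, and Sun (2022) combine samples from occupancy measures with an elliptical potential in low-rank MDPs.

### 6.2 Limitations and Future Directions

Like the original results, ours hold in expectation and require resets. We have improved the constants but not the rates. For their own algorithm, Moulin, Neu, and Viano (2025, Lemma 5) obtain an error of order $\eta Q_{\max}^2\sqrt H$ per epoch, where $Q_{\max}$ bounds the value estimates. At $Q_{\max}=H$, this saves a factor of order $\sqrt H$ over Lemma 4.2, a refinement that the theorems proved here do not need.

The first three lines in the proof of Lemma 4.2 show that

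$$
\langle\mu^{\pi'},V\rangle\le\frac1{\eta H}\log\big\langle\mu^\pi,e^{\eta HQ}\big\rangle
$$

for every $Q$, with no restriction on its range. This form may be useful for variance-dependent bounds or for untruncated value estimates.

## Appendix A. Standard Results

Theorem 4.1 uses only the first of these results. The other two are used in Section 5.

**Lemma A.1** (Hoeffding's lemma; Cesa-Bianchi and Lugosi, 2006, Lemma A.1). *If a random variable $Y$ takes values in an interval of length $c$, then $\log\mathbb E[e^Y]\le\mathbb E[Y]+c^2/8$.*

**Lemma A.2** (Elliptical potential; Abbasi-Yadkori, Pál, and Szepesvári, 2011, Lemmas 10 and 11). *Let $u_1,\dots,u_n\in\mathbb R^d$ have Euclidean norm at most $L$, and let $G_k=I+\sum_{j<k}u_ju_j^\top$. Then*

$$
\sum_{k=1}^n\min\big\{1,\|u_k\|_{G_k^{-1}}^2\big\}\le2\log\det G_{n+1}\le2d\log\Big(1+\frac{nL^2}d\Big).
$$

**Theorem A.3** (Self-normalized bound; Abbasi-Yadkori, Pál, and Szepesvári, 2011, Theorem 1, for bounded noise). *Let $(\mathcal F_t)$ be a filtration. Suppose that $v_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable, and that $\xi_t\in[-H,H]$ is $\mathcal F_t$-measurable with $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$. Let $M_n=I+\sum_{t\le n}v_tv_t^\top$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge0$,*

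$$
\Big\|\sum_{t\le n}v_t\xi_t\Big\|_{M_n^{-1}}^2\le H^2\Big(\log\det M_n+2\log\frac1\delta\Big).
$$
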